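# Attaining the Bayes MMSE for Sparse Ergodic Signals of Finite Variance in Gaussian Noise of Unknown Spectral Density

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stationary ergodic signal $X$ of finite variance is observed in independent, centered, stationary Gaussian noise that has a spectral density. Neither the signal law nor the spectral density is known. We construct one denoiser whose limiting squared error exceeds the Bayes MMSE by at most $8\sqrt{\mathrm{Var}(X_0)/I(X_0)}$, where $I(X_0)$ is the Fisher information of a single sample. In the worst case this is sharp up to the constant. It vanishes for sparse signals, so for them the Bayes MMSE is attained. For signals of bounded power with at most $\varepsilon n$ nonzero entries, and bounded spectra with Lipschitz constant at most $n^{1/8}$, we also find the minimax $L^1$ rate for the spectrum. It is $1/\log n$ for $\varepsilon<1/2$ and $1/\sqrt{\log n}$ for $1/2<\varepsilon<1$.**

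## I. Introduction

Donoho and Reeves [1] showed that an iid sparse signal in white Gaussian noise can be denoised at the Bayes risk without knowing its distribution or the noise level. Natural signals have memory, however, and noise is usually colored. We therefore consider one record

$$Y_j=X_j+Z_j,\qquad j=1,\dots,n, \tag{1}$$

under the following *standing assumptions*. The real process $X$ is stationary and ergodic, with finite variance. The process $Z$ is centered, stationary, Gaussian and independent of $X$, and it has a spectral density $S$. This density may be unbounded, and it may vanish on intervals.

A denoiser has loss $L_n=n^{-1}\sum_j(\hat X_j-X_j)^2$. Its benchmark is

$$\mathrm{MMSE}=E\big(X_0-E\{X_0\mid Y_j,\ j\in\mathbf Z\}\big)^2,$$

the error of an observer who knows both laws and sees the whole infinite record. The unknown noise parameter is now a function, and the signal can have any correlations of its own. Can the benchmark still be reached?

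The answer depends on the Fisher information of one sample. We use Huber's definition

$$I(X_0)=\sup_m\frac{(E\,m'(X_0))^2}{E\,m(X_0)^2},$$

where $m$ ranges over compactly supported $C^1$ functions with nonzero denominator. It equals $\int f'^2/f$ if $X_0$ has an absolutely continuous density $f$, and is infinite otherwise [2, Sec. 4.4].

We construct a single denoiser that satisfies, under the standing assumptions alone,

$$\limsup_{n\to\infty}L_n\le \mathrm{MMSE}+8\sqrt{\frac{\mathrm{Var}(X_0)}{I(X_0)}}\qquad\text{a.s.} \tag{2}$$

This is Theorem IV.1. No denoiser can replace $8$ by $1/30$ (Theorem V.1). The last term is zero whenever $P\{X_0=0\}>0$. It is also zero for signals on an unknown discrete alphabet, for singular marginals, and for marginal densities with a jump.

Theorems IV.2 and V.2 treat individual sparse sequences of bounded power, with bounded spectra that do not oscillate too fast. They give the minimax rates for estimating $S$ and for competing with a worst-case dictionary of local denoisers. Both rates change from $1/\log n$ to $1/\sqrt{\log n}$ when more than half of the signal may be nonzero.

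The proof rests on two inequalities, neither of which deteriorates with the length of the memory. The first bounds the excess loss by the $L^1$ error in the spectrum. The second bounds that error using only the marginal distribution of the signal.

In information theory, universal denoisers attain the Bayes risk of stationary sources when the channel is known [3], [4], including certain channels with memory [5]. For an uncertain channel this is impossible in general [6]; see also [7]. The UNSURE method [8] allows unknown Gaussian noise correlations, but does not in general reach the MMSE.

In statistics, much is known about estimating one Gaussian variance from contaminated data [9]–[13]. For a fixed nonzero fraction $\varepsilon<1/2$, the minimax error has order $1/\log n$ [11], [12]. In that range our bound for the entire spectrum has the same order. Belomestny, Trabs and Tsybakov [14] estimate a Gaussian covariance matrix from independent vectors, under a lower bound on the joint characteristic function of the contamination. Han and Zhang [15] study empirical Bayes with correlated Gaussian errors.

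Several of our tools are borrowed. Maximizing the normal component comes from [1] and from one-sided inference [16], and intersecting nested constraints is Lepskii's device [17]. Minimizing Stein's risk estimate [18], [19] over a linear family is the SURE-LET method [20]. The quantizer in Section V is a form of Widrow's quantization theorem [21].

*Conventions.* Spectral integrals are over $[-\pi,\pi]$ with respect to $d\omega/2\pi$. We write $\gamma(h)=\int e^{ih\omega}S$ and $\sigma^2=\gamma(0)$, and $\Sigma$ is the covariance matrix of $(Z_1,\dots,Z_n)$. The Fejér kernel $F_\ell(\omega)=\sum_h(1-|h|/\ell)_+e^{ih\omega}$ satisfies $0\le F_\ell\le\ell$ and $\int F_\ell=1$.

Most of the analysis treats the signal as a fixed vector $x\in\mathbf R^n$ and assumes

$$\|x\|^2\le Bn,\qquad S\le B. \tag{3}$$

The procedure does not know $B$. Constants $c,C>0$ depend only on $B$, and on $\varepsilon$ where it appears, and $n$ is taken large in terms of these. *With high probability* means with probability at least $1-Cn^{-10}$.

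Under (3), the Gaussian Poincaré inequality in $L^p$ [22] states that $\|f(Z)-Ef(Z)\|_{L^p}\le C\sqrt p\,\|\nabla f(Z)\|_{L^p}$ for $p\ge2$. Markov's inequality with $p=250$ then gives

$$\|\nabla f(z)\|\le Cn^{1/50}\,\frac{\sqrt n+\|z\|}{n}\ \text{ for all }z
\quad\Longrightarrow\quad P\{|f(Z)-Ef(Z)|>n^{-2/5}\}\le Cn^{-20}. \tag{4}$$

## II. The Construction: $S$ approximately known

### A. The Stein risk of a dictionary

Put $k=\lfloor n^{1/100}\rfloor$. A *dictionary* is a list of at most $k$ twice continuously differentiable maps $\Psi^m:\mathbf R^n\to\mathbf R^n$ with three properties:

- The coordinate $\Psi^m_j(y)$ depends only on those $y_l$ with $|l-j|\le k$.
- $|\Psi_j^m(0)|\le1$.
- All first and second partial derivatives of $\Psi^m_j$ are bounded by $1$.

Let $\Psi^\theta=\sum_m\theta_m\Psi^m$. The denoiser $Y-\Psi^\theta(Y)$ has loss $L(\theta)=\|Z-\Psi^\theta(Y)\|^2/n$. Define the observable quantities

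$$A_\theta(\omega)=\sum_{|h|\le k}e^{ih\omega}\,\frac1n\sum_j\partial_{j+h}\Psi_j^\theta(Y),\qquad
\|\theta\|_H^2=\frac{\|\Psi^\theta(Y)\|^2}{n}+\frac{\|\theta\|^2}{k^3},$$

where derivatives with index outside $\{1,\dots,n\}$ are zero. For an even trial spectrum $S'$, the penalized Stein risk functional is

$$\mathrm{SRF}(\theta,S')=\int S'-2\int A_\theta S'+\|\theta\|_H^2 .$$

**Lemma II.1.** *Under (3), with high probability, for all $\theta$,*

$$\int|A_\theta|^2S\le\|\theta\|_H^2, \tag{5}$$

$$\Big|\frac1n\langle Z,\Psi^\theta(Y)\rangle-\int A_\theta S\Big|\le n^{-1/3}\|\theta\|_H. \tag{6}$$

*Proof.* Let $g=E\nabla\Psi_j^\theta(Y)$. Gaussian integration by parts gives $E[Z\,\Psi_j^\theta(Y)]=\Sigma g$. Hence the difference in (6) has mean zero. Also, $\langle g,Z\rangle$ is the orthogonal projection of $\Psi_j^\theta(Y)$ onto the linear span of $Z$, so $g^T\Sigma g\le E\Psi_j^\theta(Y)^2$. Averaging over $j$ and using Jensen's inequality,

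$$\int|EA_\theta|^2S\le E\|\Psi^\theta(Y)\|^2/n. \tag{7}$$

Each $\Psi^m$ is $(2k+1)$-Lipschitz. So (4) applies to each of the $O(k^2)$ statistics

$$\frac{\langle\Psi^m,\Psi^{m'}\rangle}n,\qquad \frac{\langle Z,\Psi^m\rangle}n,\qquad \frac1n\sum_j\partial_{j+h}\Psi_j^m .$$

Suppose that all are within $n^{-2/5}$ of their means. Removing the expectations in (7) then costs at most $Ck^3n^{-2/5}\|\theta\|^2\le k^{-3}\|\theta\|^2$, which proves (5). The left side of (6) is at most $Ck^{3/2}n^{-2/5}\|\theta\|\le Ck^3n^{-2/5}\|\theta\|_H$, which proves (6). □

### B. A stable rule

The size of $A_\theta$ can grow with $n$, so a small error in the spectrum might cause a large error in SRF. We prevent this by making the trial spectrum obey (5).

Let $\mathcal B$ be the convex set of even integrable $S'\ge0$ such that $\int|A_\theta|^2S'\le\|\theta\|_H^2$ for all $\theta$. Given a pilot estimate $\hat S$, choose $\tilde S\in\mathcal B$ minimizing $\|\tilde S-\hat S\|_1$ to within $1/n$, and set

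$$\hat\theta=\arg\min_\theta\mathrm{SRF}(\theta,\tilde S),\qquad \hat X=Y-\Psi^{\hat\theta}(Y). \tag{8}$$

**Lemma II.2.** *On the event of Lemma II.1, for every pilot $\hat S$, including one computed from the same data,*

$$L(\hat\theta)\le\min_{\|\theta\|\le k}L(\theta)+4\big(\|\hat S-S\|_1^{1/2}+n^{-1/3}\big)^2+\frac1k .$$

*On every event, $\|\hat\theta\|_H^2\le2\|\hat S\|_1+1/n$.*

*Proof.* Since $S\in\mathcal B$, we have $\|\tilde S-S\|_1\le2\|\hat S-S\|_1+1/n$. By Cauchy–Schwarz and $|\tilde S-S|\le\tilde S+S$,

$$\Big|\int A_\theta(\tilde S-S)\Big|^2\le\|\tilde S-S\|_1\int|A_\theta|^2(\tilde S+S)\le2\|\tilde S-S\|_1\|\theta\|_H^2. \tag{9}$$

The functions $Q(\theta)=L(\theta)+k^{-3}\|\theta\|^2$ and $\mathrm{SRF}(\theta,\tilde S)$ have the same quadratic part $\|\theta\|_H^2$. Completing the square gives

$$Q(\hat\theta)-\min Q=\sup_{\|\theta\|_H=1}\Big(\int A_\theta\tilde S-\frac1n\langle Z,\Psi^\theta\rangle\Big)^2 .$$

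The first claim follows from (6) and (9). For the second,

$$\|\hat\theta\|_H^2=\sup_{\|\theta\|_H=1}\Big(\int A_\theta\tilde S\Big)^2\le\int\tilde S\le2\|\hat S\|_1+1/n,$$

where the last step uses $0\in\mathcal B$. □

## III. Construction: Case $S$ unknown

In this section, indices of data vectors are taken modulo $n$.

### A. A norm for covariance sequences

Put $d=\lfloor n^{1/4}\rfloor$. For a sequence $g=(g(h))_{|h|\le d}$, let $\|g\|_*$ be the least total variation of a complex measure $\nu$ on the circle with $g(h)=\int e^{ih\omega}d\nu$ for $|h|\le d$. We use four facts.

1. For pointwise products, $\|gg'\|_*\le\|g\|_*\|g'\|_*$. Indeed, the measures convolve.
2. $\max|g(h)|\le\|g\|_*\le\sqrt{2d+1}\,\max|g(h)|$, by Parseval's identity.
3. For $u,v\in\mathbf C^n$, the sequence $h\mapsto n^{-1}\sum_ju_jv_{j+h}$ has norm at most $\|u\|\|v\|/n$. This is Cauchy–Schwarz for the discrete Fourier transforms.
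4. The Fejér sum $\sum_h(1-\frac{|h|}{d+1})g(h)e^{-ih\omega}$ has $L^1$ norm at most $\|g\|_*$, since it equals $F_{d+1}*\nu$.

### B. The largest admissible normal component

Set

$$\Gamma=1+\frac{\|Y\|^2}n,\qquad T=\sqrt{\frac{\log n}{40\,\Gamma}},\qquad\kappa=n^{-1/5},\qquad
\hat\varphi_h(t,u)=\frac1n\sum_je^{itY_j+iuY_{j+h}} .$$

Let $\mathcal M(a)$ consist of the real functions $m(y)=\int e^{ity}\mu_m(dt)$, where $\mu_m$ is a complex measure on $[-a,a]$. Write $[m]$ for the total variation of $\mu_m$.

For $m,w\in\mathcal M(T)$, a trial variance $s$ and a trial covariance sequence $g$, define

$$v_s(m)=\iint\hat\varphi_0(t,u)\,e^{s(t+u)^2/2}\,\mu_m(dt)\mu_m(du),$$

$$c_{s,g}^{m,w}(h)=\iint\hat\varphi_h(t,u)\,e^{s(t^2+u^2)/2+g(h)tu}\,\mu_m(dt)\mu_w(du).$$

At $(s,g)=(\sigma^2,\gamma)$, these estimate the averages of $m(x_j)^2$ and of $m(x_j)w(x_{j+h})$. They should then obey Fact 3. Accordingly, call a real even sequence $g$ with $\|g\|_*\le\Gamma$ *admissible at level $s$* if

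$$\|c_{s,g}^{m,w}\|_*\le(|v_s(m)|+\kappa)^{1/2}(|v_s(w)|+\kappa)^{1/2}+\kappa \tag{10}$$

for all $m,w\in\mathcal M(T)$ with $[m],[w]\le1$.

Let $\hat s$ be the largest $s\le\Gamma$ such that one sequence is admissible at all levels in $[0,s]$. The maximum is attained, by compactness and continuity. Let $\hat\gamma$ be the lexicographically smallest such sequence. If nothing is admissible at level $0$, put $\hat\gamma=0$. The pilot $\hat S$ is the Fejér sum of $\hat\gamma$.

Write $N=\|\hat\gamma-\gamma\|_*$. By Fact 4,

$$\|\hat S\|_1\le\Gamma,\qquad \|\hat S-S\|_1\le N+\|F_{d+1}*S-S\|_1 . \tag{11}$$

Below, $E_x$, $\mathrm{sd}_x$ and $\|\cdot\|_x$ denote the mean, standard deviation and $L^2$ norm under the empirical distribution of $x_1,\dots,x_n$.

**Lemma III.1.** *Under (3), the following hold with high probability. First, $\sigma^2\le\Gamma\le2B+2$, so that $N\le4B+4$ and $T\asymp\sqrt{\log n}$. Second, for all $0<a,b\le T$ with $Nab\le1$, all $m\in\mathcal M(a)$ and all $w\in\mathcal M(b)$,*

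$$N\big(|E_xm'\,E_xw'|-\mathrm{sd}_x(m')\,\mathrm{sd}_x(w')\big)\le2\|m\|_x\|w\|_x+[m][w]\big((Nab)^2+5\sqrt\kappa\big). \tag{12}$$

*Proof.* The bounds on $\Gamma$ follow from (4). Let $\varphi^x_h$ be defined like $\hat\varphi_h$, with $x$ in place of $Y$. With high probability,

$$\big|\hat\varphi_h(t,u)-\varphi_h^x(t,u)\,e^{-\sigma^2(t^2+u^2)/2-\gamma(h)tu}\big|\le Cn^{-2/5} \tag{13}$$

for all $|h|\le d$ and $|t|,|u|\le\sqrt{\log n}$. To see this, apply (4) on a grid of mesh $1/n$. Both functions are $C$-Lipschitz in $(t,u)$, and the terms that wrap around contribute a bias of at most $2d/n$.

The exponential weights in $v_s$ and $c_{s,g}$ are at most $e^{2\Gamma T^2}=n^{1/20}$. Take $[m],[w]\le1$ and replace $\hat\varphi_h$ by its approximation in (13). By Fact 2, this changes $v_s$, and changes $c_{s,g}$ in norm, by at most $Cn^{1/8+1/20-2/5}\le\kappa$.

*The truth is admissible at every level $s\le\sigma^2$.* Let $W$ be normal with mean zero and variance $\sigma^2-s$, and put $\bar m(y)=Em(y+W)$. Write

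$$\langle m,w\rangle(h)=\frac1n\sum_jm(x_j)w(x_{j+h}).$$

Up to an error $\kappa$, the sequence $c^{m,w}_{s,\gamma}$ equals $\langle\bar m,\bar w\rangle$. Up to the same error, $v_s(m)$ equals $n^{-1}\sum_jEm(x_j+W)^2$, which is at least $\|\bar m\|_x^2$. So Fact 3 gives (10). Also $\|\gamma\|_*\le\sigma^2\le\Gamma$. It follows that $\hat s\ge\sigma^2$, and hence **$\hat\gamma$ is admissible at the true level $\sigma^2$**.

*Expansion at the true level.* By homogeneity, assume $[m]=[w]=1$. Put $\Delta=\hat\gamma-\gamma$. Admissibility gives

$$\Big\|\iint\varphi_\cdot^x(t,u)\,e^{tu\Delta}\,\mu_m(dt)\mu_w(du)\Big\|_*\le\|m\|_x\|w\|_x+5\sqrt\kappa .$$

By Fact 3, $\|\varphi^x_\cdot(t,u)\|_*\le1$. By Fact 1, $\|e^{tu\Delta}-1-tu\Delta\|_*\le(Nab)^2$. So the integral is within $(Nab)^2$ of $\langle m,w\rangle-\Delta\langle m',w'\rangle$. Therefore

$$\|\Delta\langle m',w'\rangle\|_*\le2\|m\|_x\|w\|_x+(Nab)^2+5\sqrt\kappa .$$

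Finally, $\langle m',w'\rangle$ is the constant $E_xm'\,E_xw'$ plus a sequence of norm at most $\mathrm{sd}_x(m')\,\mathrm{sd}_x(w')$, by Fact 3. The triangle inequality and Fact 1 give (12). □

The left side of (12) measures the error at all $2d+1$ lags together. Yet the signal enters (12) only through its marginal distribution.

### C. Identifiability through Fisher information

**Lemma III.2.** *Under the standing assumptions, if $S$ is bounded, then almost surely*

$$\limsup_n\|\hat S-S\|_1\le2\sqrt{\mathrm{Var}(X_0)/I(X_0)} .$$

*Proof.* Take $B>\max(EX_0^2,\sup S)$ and condition on $X$. By the ergodic theorem and Borel–Cantelli, the conclusions of Lemma III.1 hold for all large $n$, almost surely. Let $N^*=\limsup N$.

Fix a real trigonometric polynomial $m\in\mathcal M(a)$ with rational frequencies and coefficients. For small rational $b>0$, take $w(y)=b^{-1}\sin(b(y-EX_0))$. Then $[w]=1/b$ and $Ew(X_0)^2\le\mathrm{Var}(X_0)$. Letting $n\to\infty$ in (12) gives

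$$N^*\big(|Em'\,Ew'|-\mathrm{sd}(m')\,\mathrm{sd}(w')\big)\le2\sqrt{Em^2\,\mathrm{Var}(X_0)}+C[m]a^2b,$$

with moments taken under the law of $X_0$. As $b\to0$, $w'\to1$ in $L^2$. Hence

$$N^*|Em'|\le2\sqrt{Em^2\,\mathrm{Var}(X_0)} .$$

By periodization and Fejér's theorem, these polynomials approximate any compactly supported $C^1$ function, together with its derivative, boundedly and pointwise. So $N^*\le2\sqrt{\mathrm{Var}(X_0)/I(X_0)}$. Now use (11) and the convergence $F_{d+1}*S\to S$ in $L^1$. □

### D. Rates under sparsity

For $0<\varepsilon<1$, put

$$\rho_n(\varepsilon)=\begin{cases}1/\log n,&\varepsilon<1/2,\\ 1/\sqrt{\log n},&\varepsilon\ge1/2.\end{cases}$$

**Lemma III.3.** *Assume (3), and let $x$ have at most $\varepsilon n$ nonzero entries. On the event of Lemma III.1, $N\le C\rho_n(\varepsilon)$.*

*Proof.* We first find a scale at which the signal has little mass. Fix an odd Schwartz function $m_0\in\mathcal M(1)$ with $m_0'(0)=1$. The function

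$$e(y)=m_0(y)^2+\big(m_0'(y)-1_{\{|y|\le1\}}\big)^2$$

is at most $C\min(y^2,y^{-2})$. So $\sum_{l\ge0}e(2^{-l}Ty)\le C$ for every $y$.

Given $\eta>0$, one of the first $\lceil C/\eta^2\rceil$ scales $a=2^{-l}T$ therefore satisfies $n^{-1}\sum_je(ax_j)\le\eta^2$. For $m(y)=m_0(ay)$ this yields

$$c_\eta T\le a\le T,\qquad\|m\|_x\le\eta,\qquad \frac{E_xm'}a\ge1-\varepsilon-\eta,\qquad\frac{\mathrm{sd}_x(m')}a\le\frac12+\eta . \tag{14}$$

*Any $\varepsilon<1$.* Take $\eta=(1-\varepsilon)/2$, $b=1/\log n$ and $w(y)=b^{-1}\sin by$. Then $\|w\|_x\le\sqrt B$ and $\|w'-1\|_x\le b\sqrt B$. Dividing (12) by $a$ gives

$$cN\le \frac Ca+Cab+\frac{C\sqrt\kappa}{ab}\le \frac C{\sqrt{\log n}} .$$

*The case $\varepsilon<1/2$.* Choose $\eta_0\in(0,1/4)$ with

$$c_0:=(1-\varepsilon-\eta_0)^2-(\tfrac12+\eta_0)^2>0 .$$

There is a function $w_0\in\mathcal M(1)$ with $w_0'(0)=1$ and $-\eta_0\le w_0'\le1$. For example, integrate the trigonometric polynomial $(F_\ell(y/\ell)-1)/(\ell-1)$ with $\ell$ large. Then $w(y)=w_0(by)$ satisfies, for every $b>0$,

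$$E_xw'/b\ge1-\varepsilon-\eta_0,\qquad \mathrm{sd}_x(w')/b\le\tfrac12+\eta_0 .$$

Take $m$ from (14) with $\eta\le\eta_0$. Whenever $b\le T$ and $z=Nab\le1$, inequality (12) becomes

$$c_0z\le C_1\eta+C_2(z^2+5\sqrt\kappa), \tag{15}$$

where $C_1$ and $C_2$ do not depend on $\eta$.

Fix $z_0=\min\{1,c_0/(2C_2)\}$, and then fix $\eta\le\eta_0$ with $C_1\eta\le c_0z_0/4$. For large $n$, (15) is false at $z=z_0$. So either $N=0$ or the choice $b=z_0/(Na)$ exceeds $T$. In both cases $N\le z_0/(aT)\le C/\log n$. □

### E. A closed form

The constraints (10) are not convex, and we make no claim about the cost of solving them. If $\varepsilon$ is known, a one-dimensional search already gives the rate $1/\sqrt{\log n}$. The formula below extends the variance estimator of [10] to nonzero lags.

Put $\alpha=1-\varepsilon$. Let $\hat t$ maximize $t^{-2}\log|\hat\varphi_0(t,0)|$ over $[\alpha T/4,T]$. Let $\check\gamma$ be the real even part of

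$$h\mapsto\frac{\sum_jY_{j+h}\,e^{i\hat tY_j}}{i\hat t\,\sum_je^{i\hat tY_j}} .$$

**Lemma III.4.** *Under the hypotheses of Lemma III.3, $\|\check\gamma-\gamma\|_*\le C/\sqrt{\log n}$ with high probability.*

*Proof.* Put $u(t)=e^{\sigma^2t^2/2}\hat\varphi_0(t,0)$. By (13), $u(t)=\varphi_0^x(t,0)+O(n^{-1/3})$ for $|t|\le T$.

The triangular density on $[-T,T]$ has a nonnegative Fourier transform, so it gives $\mathrm{Re}\,\varphi_0^x(t,0)$ an average of at least $\alpha$. It puts mass at most $\alpha/2$ on $|t|<\alpha T/4$. Hence $|u(t)|\ge\alpha/3$ somewhere in $[\alpha T/4,T]$. Since $\hat t$ also maximizes $t^{-2}\log|u(t)|$, we get $|u(\hat t)|\ge(\alpha/3)^{16/\alpha^2}$.

Gaussian integration by parts, together with the grid argument used for (13), gives

$$\frac{e^{\sigma^2t^2/2}}n\sum_jY_{j+h}e^{itY_j}=it\,\gamma(h)u(t)+\frac1n\sum_jx_{j+h}e^{itx_j}+O(n^{-1/4})$$

uniformly in $|h|\le d$ and $|t|\le T$, with high probability. By Facts 2 and 3, the last two terms have norm at most $\sqrt B+o(1)$. Divide by $i\hat t\,u(\hat t)$. Taking the real even part does not increase the norm. □

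## IV. The General Method

The procedure has three steps.

- *Largest admissible normal component.* Compute $\hat\gamma$ and $\hat S$ as in Section III-B.
- *Projection.* Move $\hat S$ to a nearly closest $\tilde S\in\mathcal B$.
- *Stein risk minimization.* Output the denoiser (8).

For a universal dictionary, enumerate the functions

$$y\mapsto\big(1+\max_h|t_h|\big)^{-2}\cos\Big(\sum_ht_hy_h+\beta\Big),$$

where $(t_h)$ is a finitely supported rational sequence and $\beta\in\{0,\pi/2\}$. Among the first $k$ of them, keep those with $(t_h)$ supported in $[-k,k]$. Apply each as a sliding window, padding the data with zeros.

**Theorem IV.1.** *Let $X$ be stationary and ergodic with finite variance. Let $Z$ be an independent centered stationary Gaussian process with any spectral density $S$. With the universal dictionary, almost surely,*

$$\limsup_n\|\hat S-S\|_1\le2\sqrt{\frac{\mathrm{Var}(X_0)}{I(X_0)}},\qquad
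\limsup_nL_n\le\mathrm{MMSE}+8\sqrt{\frac{\mathrm{Var}(X_0)}{I(X_0)}} .$$

*In particular, if $P\{X_0=0\}>0$, then $\hat S\to S$ in $L^1$ and the Bayes MMSE is attained.*

Remarks

- No mixing rate, sparsity level or bound on the noise is supplied to the procedure.
- Among models with $I(X_0)=\infty$, the law of $Y$ determines $S$, and hence also the law of $X$.

*Proof of Theorem IV.1.* A Gaussian process with a spectral density is mixing, so $(X,Z)$ is ergodic.

Suppose first that $S$ is bounded. The first claim is then Lemma III.2. The enumerated functions span a dense subspace of $L^2$ of the law of $Y$. Also $\mathrm{MMSE}=E(Z_0-E\{Z_0\mid Y\})^2$. So for every $\delta>0$, some finite linear combination $\psi$ has

$$E(Z_0-\psi(Y))^2\le\mathrm{MMSE}+\delta .$$

For large $n$ this combination is a $\Psi^\theta$ with $\|\theta\|\le k$. By the ergodic theorem its loss converges to $E(Z_0-\psi(Y))^2$, since the padding affects boundedly many terms. Lemma II.2 and Borel–Cantelli give the second claim.

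For general $S$, realize the noise as an independent sum $Z=Z'+Z''$, with spectral densities $\min(S,B)$ and $(S-B)_+$. Put $\tau^2=\int(S-B)_+$. The same data consist of the ergodic signal $X'=X+Z''$ in the noise $Z'$, whose spectrum is bounded. The MMSE of this model is at most $(\sqrt{\mathrm{MMSE}}+\tau)^2$.

Put $D_B=\sqrt{\mathrm{Var}(X_0')/I(X_0')}$. The bounded case and the triangle inequality give

$$\limsup\|\hat S-S\|_1\le\tau^2+2D_B,$$

$$\limsup\sqrt{L_n}\le\tau+\big((\sqrt{\mathrm{MMSE}}+\tau)^2+8D_B\big)^{1/2}.$$

Let $B\to\infty$. Then $\tau\to0$ and $\mathrm{Var}(X_0')\to\mathrm{Var}(X_0)$. The variational definition of $I$ gives $\liminf I(X_0')\ge I(X_0)$. Both claims follow. □

For finite samples, fix $B\ge2$ and $0<\varepsilon<1$. Let $\mathcal P_n$ be the set of pairs $(x,S)$ that obey (3), with at most $\varepsilon n$ nonzero entries in $x$ and with $S$ Lipschitz of constant at most $n^{1/8}$. For a given dictionary, define

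$$\mathrm{Reg}(\hat X;x,S)=\frac1nE\|\hat X-x\|^2-\min_{\|\theta\|\le k}EL(\theta).$$

**Theorem IV.2.** *For every dictionary, the procedure, which uses neither $\varepsilon$ nor $B$, satisfies*

$$\sup_{\mathcal P_n}E\|\hat S-S\|_1\le C\rho_n(\varepsilon),\qquad\sup_{\mathcal P_n}\mathrm{Reg}(\hat X;x,S)\le C\rho_n(\varepsilon).$$

*Proof.* The Fejér error in (11) is at most $Cn^{1/8}(\log d)/d$. On the high-probability events, apply Lemmas III.3 and II.2. Off these events, use $\|\hat S\|_1\le\Gamma$ and $L_n\le2\|Z\|^2/n+2(2\Gamma+1)$. Both bounds have bounded second moments, so these events contribute $O(n^{-5})$. □

## V. Lower Bounds

### A. Trading signal correlation for noise correlation

Let $\xi$ be the centered stationary Gaussian process with covariance $r(h)=(1-|h|/\ell)_+$, where $\ell\ge2$. Its spectral density is $F_\ell$. We use two pairs of Gaussian signals $A^\pm$ and noise covariances $\gamma_\pm$.

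*Pair 1*, with $b^2\ell=1/2$:

$$A^+=b\xi,\qquad A^-=0,\qquad\gamma_+(h)=1_{\{h=0\}},\qquad\gamma_-(h)=1_{\{h=0\}}+b^2r(h).$$

*Pair 2*, with $0<b<a$ and $ab\ell=1$:

$$A_j^\pm=\begin{cases}a\xi_j,&j\text{ odd},\\ \pm b\xi_j,&j\text{ even},\end{cases}\qquad
\gamma_\pm(h)=1_{\{h=0\}}\mp ab\,r(h)1_{\{h\text{ odd}\}} .$$

In Pair 2 the spectra are $S_\pm(\omega)=1\mp ab\,(F_\ell(\omega)-F_\ell(\omega+\pi))/2$. In both pairs, therefore, $1/2\le S_\pm\le3/2$. Comparing covariances shows that $A^++Z^+$ and $A^-+Z^-$ have the same law. In Pair 2, the odd and even parts of this sum are independent.

**Theorem V.1.** *Let $V,K>0$ with $VK\ge1$. For every sequence of denoisers there is a model obeying the standing assumptions, with $\mathrm{Var}(X_0)\le V$ and $I(X_0)\ge K$, in which*

$$\limsup_nL_n>\mathrm{MMSE}+\tfrac1{30}\sqrt{V/K}$$

*with positive probability.*

*Proof.* Take the signals of Pair 2 with $\ell=2$, $a^2=V$ and $b^2=1/(6K)$, and shift them by a fair random bit. The results are stationary and ergodic, with variance at most $V$. The test function $\sin(y/b)$, smoothly truncated, gives $I(X_0)\ge1/(2eb^2)\ge K$.

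Change units so that $ab=1/2$, and use the noises of Pair 2. Then $\gamma_\pm(1)=\mp1/4$. Given the shift, the $Y_j$ are independent, with variances alternating between $1+a^2$ and $1+b^2$. So the infinite record reveals the shift, and

$$\zeta_j^\pm:=E_\pm\{Z_j\mid Y\}=\sum_{|h|\le1}\gamma_\pm(h)\frac{Y_{j+h}}{\mathrm{Var}(Y_{j+h}\mid\text{shift})} .$$

At the sites of amplitude $a$, the difference $\zeta_j^+-\zeta_j^-$ has variance $1/(2+2b^2)\ge1/3$. Thus $\lim\|\zeta^+-\zeta^-\|^2/n\ge1/6$.

Suppose that $\limsup L_n\le\mathrm{MMSE}+R$ almost surely in both models, and put $\hat Z=Y-\hat X$. Given $Y$, the vector $Z-\zeta^\pm$ is centered Gaussian with covariance at most $\frac32\mathrm{Id}$. Hence

$$nL_n=\|\hat Z-\zeta^\pm\|^2+\|Z-\zeta^\pm\|^2+O_P\big(\|\hat Z-\zeta^\pm\|\big).$$

Since $\|Z-\zeta^\pm\|^2/n$ tends to the MMSE, we get $\|\hat Z-\zeta^\pm\|^2/n\le R+o_P(1)$.

Both statements concern only $Y$, whose law is the same in the two models. The triangle inequality gives $4R\ge1/6$, that is, $R\ge ab/12$. In the original units, $ab/12=\sqrt{V/K}/(12\sqrt6)>\frac1{30}\sqrt{V/K}$. □

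### B. Making the signals sparse

The next lemma turns small Gaussian entries into exact zeros. After noise is added, its effect cannot be told apart from an independent dither.

**Lemma V.1.** *For each $\eta>0$ there are constants $c_1,c_2>0$, a centered random variable $U$ with all moments finite, and randomized maps $Q_q:\mathbf R\to q\mathbf Z$, $0<q\le1$, with the following properties.*

1. *If $A\sim N(0,b^2)$ with $0\le b\le c_1q$, then $P\{Q_q(A)=0\}\ge1-2\eta$.*
2. *For every $y$, the error $Q_q(y)-y$ has the same moments as $qU$.*
3. *For every $y$, with $W$ an independent standard normal, the densities of $Q_q(y)+W/2$ and $y+qU+W/2$ are within $C_\eta e^{-c_2/q^2}$ in $L^1$.*

*Proof.* Take a smooth even function, compactly supported in $(-\pi,\pi)$, that approximates the indicator of this interval in $L^2$. Square its inverse Fourier transform and normalize. This gives an even Schwartz density $f$ with $f(0)\ge1-\eta$. Its characteristic function $\hat f$ vanishes for $|t|\ge2\pi-\beta$, for some $\beta>0$. Let $U$ have density $f$.

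By Poisson summation,

$$\sum_{l\in\mathbf Z}f(l-y)\,e^{it(l-y)}=\hat f(t)\qquad\text{for }|t|\le\beta .$$

So we may define $Q_q(y)=ql$ with probability $f(l-y/q)$. Property 1 follows from the continuity of $f$ at $0$.

The characteristic functions of $Q_q(y)-y$ and $qU$ agree on $|t|\le\beta/q$, which gives Property 2. By Fourier inversion, the densities in Property 3 differ by at most $Ce^{-\beta^2/(8q^2)}$ pointwise. Both have mass $O(R^{-2})$ outside $[y-R,y+R]$. Optimizing $R$ completes the proof. □

**Theorem V.2.** *Let $B\ge2$ and $\varepsilon\in(0,1)$, with $\varepsilon\ne1/2$. For large $n$, every estimator of the spectrum satisfies*

$$\sup_{\mathcal P_n}E\|\hat S-S\|_1\ge c\rho_n(\varepsilon).$$

*Moreover, there is a dictionary of two linear maps for which every denoiser satisfies $\sup_{\mathcal P_n}\mathrm{Reg}(\hat X;x,S)\ge c\rho_n(\varepsilon)$.*

*Proof.* *The two priors.* If $\varepsilon<1/2$, fix $\eta<\varepsilon/2$ and use Pair 1. If $\varepsilon>1/2$, fix $\eta<\varepsilon-1/2$ and use Pair 2 with $a=1$. Take $q=c_3/\sqrt{\log n}$, with $c_3$ so small that the bound in Property 3 is at most $n^{-11}$. Take the least $\ell$ for which $b\le c_1q$. In both cases $1/\ell\asymp\rho_n$.

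Let $X^\pm_j=Q_q(A_j^\pm)$, with independent randomizations. These sequences are $\ell$-dependent and have bounded fourth moments. Their expected fraction of zeros exceeds $1-\varepsilon$ by a constant, and their expected power is at most $1+o(1)$. By Bernstein's inequality for trigonometric polynomials, $S_\pm$ is $\ell$-Lipschitz. Chebyshev's inequality therefore gives

$$P\{(X^\pm,S_\pm)\notin\mathcal P_n\}=O(\ell/n). \tag{16}$$

Let $p_\pm$ be the density of $X^\pm+Z^\pm$ on $\mathbf R^n$. Let $p$ be the common density of $A^\pm+q\mathbf U+Z^\pm$, where $\mathbf U$ has iid entries distributed as $U$. Split $Z^\pm$ into white noise of variance $1/4$ and a remainder with covariance at least $\frac14\mathrm{Id}$. Apply Property 3 to each coordinate given $A^\pm$, and then convolve with the remainder. This gives

$$\|p_\pm-p\|_1\le n^{-10},\qquad\int\|\nabla p_\pm-\nabla p\|\le2\sqrt n\,n^{-10}. \tag{17}$$

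*The spectrum.* In both pairs, $\sum_h(\gamma_+(h)-\gamma_-(h))^2\ge c/\ell$ and $|S_+-S_-|\le1$. By Parseval's identity, $\|S_+-S_-\|_1\ge c/\ell$. Le Cam's two-point argument, with (16) and (17), proves the first claim.

*Information matrices.* Let $\Lambda$ be the covariance matrix of $p$, and let $J$ be its Fisher information matrix for location. We use the Cramér–Rao inequality $J\succeq\Lambda^{-1}$. We also use the matrix Stam inequality: $J(G+H)^{-1}\succeq J(G)^{-1}+J(H)^{-1}$ for independent vectors with smooth densities and finite information [23].

Under $p$, the data are an independent sum of a nondegenerate Gaussian vector and iid variables $H_j=qU_j+W_j/\sqrt2$. Let $\delta$ be the minimum mean squared error for estimating $qU_j$ from $H_j$. Tweedie's formula gives $\delta=\frac12-\frac14I(H_j)$, so $1/I(H_j)\ge\frac12+\delta$.

As $q\to0$, the pair $(U_j,H_j)$ converges in total variation to an independent pair. Hence $\delta=q^2(\mathrm{Var}\,U-o(1))$. Stam's inequality now gives $J^{-1}\succeq\Lambda-o(q^2)\mathrm{Id}$. Since $\Lambda\succeq\mathrm{Id}$,

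$$\Lambda^{-1}\preceq J\preceq\Lambda^{-1}+o(q^2)\,\mathrm{Id}. \tag{18}$$

Put $D=\Sigma_+-\Sigma_-$. In Pair 1, $\Lambda\preceq2\,\mathrm{Id}$. In Pair 2, $\Lambda$ is block diagonal by parity, and its even block is at most $2\,\mathrm{Id}$. In either case,

$$\mathrm{tr}(D\Lambda^{-1}D)\ge\frac12\sum_{j\text{ even}}\sum_lD_{jl}^2\ge cn/\ell . \tag{19}$$

*The dictionary.* By Property 2, $p_\pm$ also has covariance $\Lambda$. So the linear estimate $\Sigma_\pm\Lambda^{-1}Y$ of $Z^\pm$ has total risk

$$R_\pm^{\rm lin}=\mathrm{tr}\,\Sigma_\pm-\mathrm{tr}(\Sigma_\pm\Lambda^{-1}\Sigma_\pm).$$

The matrix $\Lambda$ has bandwidth at most $\ell$ and eigenvalues in $[1,\ell+2]$. Truncate the series

$$\Lambda^{-1}=\frac1{\ell+2}\sum_{l\ge0}\Big(\mathrm{Id}-\frac\Lambda{\ell+2}\Big)^l$$

after $(\ell+2)\lceil\log^2n\rceil$ terms. This changes the two risks by $o(1)$. The resulting estimates have bandwidth at most $k$ and operator norm at most $3/2$. Their halves form the dictionary.

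*The regret.* Take any denoiser and put $\hat Z=Y-\hat X$. Projecting $\hat Z$ onto the ball of radius $2\sqrt n$ increases its risk by at most an exponentially small amount, uniformly in $x$. We may thus assume $\|\hat Z\|\le2\sqrt n$. By Tweedie's formula, its total risk under the prior is

$$R_\pm=\int\|\hat Z\|^2p_\pm+2\int\langle\hat Z,\Sigma_\pm\nabla p_\pm\rangle+\mathrm{tr}\,\Sigma_\pm .$$

By (17), replacing $p_\pm$ by $p$ costs $o(1)$. Completing the square and using (18),

$$R_\pm\ge\int\|\hat Z+\Sigma_\pm\nabla\log p\|^2\,p+R_\pm^{\rm lin}-o(nq^2).$$

The two integrals sum to at least $\frac12\mathrm{tr}(DJD)$, which is at least $cn/\ell$ by (18) and (19). Also $q^2=O(\rho_n)$. So for one of the two signs, $(R_\pm-R^{\rm lin}_\pm)/n\ge c\rho_n$.

The risk of $\hat Z$ per coordinate is bounded uniformly in $x$. By (16), signals outside $\mathcal P_n$ therefore contribute at most $O(\ell/n)=o(\rho_n)$ to this excess. Hence some member of $\mathcal P_n$ has regret at least $c\rho_n$. □

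Theorems IV.2 and V.2 determine the minimax rates for every $\varepsilon\in(0,1)$ other than $1/2$. The rate at $\varepsilon=1/2$ is not determined here.
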